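\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DN}{\mathcal{D}_N}
\DeclareMathOperator{\dimA}{dim_A}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Existence of Bi-Lipschitz Vectorizations of Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Persistence diagrams are usually converted into vectors before they are given to a learning algorithm. Carri\`ere and Bauer proved that no finite-dimensional vectorization is bi-Lipschitz on all diagrams with at most $N$ points, because this space has infinite Assouad dimension. In this article, we show that their obstruction is the only one. An arbitrary family of diagrams with at most $N$ points has a bi-Lipschitz embedding into a Euclidean space if and only if its Assouad dimension is finite, and in that case it embeds into $\R^{2N}$. The number $2N$ is optimal, even for families of Assouad dimension two. We also prove a quantitative form of the criterion: for $n\geq 2N$, the lower bound that volume imposes on the distortion in $\R^n$ is attained in $\R^{O(n)}$, up to a factor polynomial in $N$. Both the criterion and its quantitative form hold for the interleaving distance on persistent objects of bounded complexity in any category, and in particular for merge trees and multiparameter persistence modules.
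\end{abstract}

\section{Introduction}

Topological Data Analysis summarizes a dataset by a descriptor such as a persistence diagram, a merge tree or a persistence module. The reason to trust these descriptors is metric: small changes of the data produce small changes in the bottleneck or the interleaving distance~\cite{CEH07}. Learning algorithms, on the other hand, expect vectors of a fixed length, and many {\em vectorizations} have been designed to supply them, see for instance~\cite{Bub15,Ada17,Kal19}. A vectorization is stable if it is Lipschitz. It also preserves the discriminative power of the descriptor, at every scale, if it is {\em bi-Lipschitz}.

Carri\`ere and Bauer~\cite{CB19} showed that this cannot be achieved in general. The space $\DN$ of diagrams with at most $N$ points has infinite {\em Assouad dimension}, even inside a bounded window, and so it has no bi-Lipschitz embedding into any $\R^n$. Their proof is a volume argument, based on diagrams in which a small feature appears at any one of many places along the diagonal.

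A given learning problem, however, involves only some family $S$ of diagrams, and the vectorization may be adapted to $S$. This raises three questions. Which families have a bi-Lipschitz vectorization? How many coordinates do they need? How small can the distortion be? For general metric spaces, volume answers none of them. Finite Assouad dimension does not imply embeddability~\cite{Laa02}, and by the recent negative solution~\cite{Ope26} of the Lang--Plaut problem~\cite{LP01}, it does not do so even for subsets of a Hilbert space.

\paragraph*{Contributions.} We show that persistence behaves much better. Write $c_n(S)$ for the least distortion of an embedding of $S$ into $\R^n$.

\begin{itemize}
\item For every diagram distance, a family $S\subset\DN$ has a bi-Lipschitz embedding into some Euclidean space if and only if its Assouad dimension is finite. It then has one into $\R^{2N}$ (Theorem~\ref{th:main}). No regularity of $S$ is assumed.

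\item Comparing volumes gives a lower bound $c_n(S)\geq V_n(S)/3$, where $V_n$ is defined in~\eqref{eq:V}. We prove that $c_{400n}(S)\leq Cm^6\,V_n(S)$ for all $n\geq m$, where $m=2N$ and $S$ carries the bottleneck distance. This holds more generally for persistent objects with at most $m$ critical values, in any category and with any number of parameters (Theorem~\ref{th:volume}). Finite Assouad dimension characterizes embeddability for these objects too (Theorem~\ref{th:general}).

\item Some families in $\DN$ have Assouad dimension two and still need $2N$ coordinates. Without a bound on the cardinalities, the criterion fails for every diagram distance (Theorem~\ref{th:sharp}).
\end{itemize}

\paragraph*{Related work.} Work on embedding diagrams after~\cite{CB19} has mostly concerned infinite-dimensional targets. With unbounded cardinalities and $p>2$, there is not even a coarse embedding into a Hilbert space~\cite{BW20,Wag21}. For $\DN$, Mitra and Virk~\cite{MV21} found a coarse embedding, and Bate and Garcia Pulido~\cite{BGP24} a bi-Lipschitz one. Coarse embeddings of multiparameter modules are studied by Majhi, Mitra and Virk~\cite{MMV26a,MMV26b}. The second of these papers also parametrizes modules by combinatorial types and grid coordinates, as we do in Section~\ref{sec:volume}. For finite-dimensional targets, Mitra and Virk~\cite{MV24} give Lipschitz maps with explicit lower bounds, which by~\cite{CB19} must degenerate at small scales. Sheehy and Sheth~\cite{SS22} approximate diagram spaces by doubling spaces, up to an additive error. We know of no earlier characterization of the families that embed into $\R^n$.

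In metric geometry, Assouad~\cite{Ass83} proved that a doubling metric embeds into a Euclidean space once it is raised to a power less than one. For the metric itself, doubling is known to suffice in special classes, such as trees~\cite{GKL03}. Our proofs borrow several tools. Section~\ref{sec:2N} relies on a theorem of Lange~\cite{Lan19} about quotients by rotation groups. In Section~\ref{sec:volume}, the induction over strata is in the spirit of Seo's gluing theorem~\cite{Seo11}, and the use of the Lov\'asz Local Lemma one scale at a time comes from~\cite{GKL03,ABN08,NN12}. The examples of Section~\ref{sec:sharp} adapt the construction and the rigidity argument of~\cite{Ope26}.

\section{Background}

\subsection{Persistence diagrams}

A {\em persistence diagram} is here a finite multiset of pairs $(b,d)\in\R^2$ with $b<d$. We describe such a pair by its {\em abscissa} $u=(b+d)/2$ and its {\em height} $t=(d-b)/2$. In these coordinates the diagonal is $\{t=0\}$, the usual $\ell_\infty$ distance between points becomes $\|\cdot\|_1$, and the height is the distance to the diagonal. We let $\DN$ be the set of diagrams with at most $N$ points, where $N\geq1$.

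\paragraph*{Diagram distances.} A partial matching of two diagrams has one cost for each matched pair, its distance, and one for each unmatched point, its height. For $1\leq p\leq\infty$, the distance $d_p$ is the least $\ell_p$ norm of this list of costs. On $\DN$ we have $d_\infty\leq d_p\leq(2N)^{1/p}d_\infty$, so the existence of a bi-Lipschitz embedding does not depend on $p$. Unless stated otherwise, we use the bottleneck distance $d=d_\infty$.

For points $x=(u,t)$ and $y=(u',t')$ of the closed upper half-plane, let
\[
\delta(x,y)=\min\{\|x-y\|_1,\ \max(t,t')\},
\]
and note that $\delta(x,y)\geq|t-t'|$. Complete $D,D'\in\DN$ with diagonal points to lists $(x_i)$ and $(y_i)$ of length $N$. Pairing the unmatched points of a partial matching arbitrarily shows that
\begin{equation}\label{eq:bottleneck}
d(D,D')=\min_{\pi\in\mathfrak S_N}\ \max_i\ \delta(x_i,y_{\pi(i)}).
\end{equation}

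\subsection{Bi-Lipschitz embeddings}

Let $(S,d)$ be a metric space with at least two points. A map from $S$ to another metric space has {\em distortion} at most $L$ if, for some $a>0$, it multiplies every distance by a factor between $a$ and $La$. It is a {\em bi-Lipschitz embedding} if its distortion is finite. We let $c_n(S)\in[1,\infty]$ be the infimum of the distortions of maps $S\to\R^n$. By Tychonoff's theorem, $c_n(S)$ is the supremum of $c_n(E)$ over the finite subsets $E\subset S$.

\paragraph*{Assouad dimension.} Let $\sep(E)$ be the least distance between two points of a finite set $E$. For $\alpha>0$, let
\begin{equation}\label{eq:V}
V_\alpha(S)=\sup\left\{|E|^{1/\alpha}\,\frac{\sep(E)}{\diam(E)}\ :\ E\subset S,\ 2\leq|E|<\infty\right\}\geq1.
\end{equation}
The {\em Assouad dimension} is $\dimA S=\inf\{\alpha:V_\alpha(S)<\infty\}$. It is invariant under bi-Lipschitz maps. It is finite if and only if $S$ is {\em $\lambda$-doubling} for some $\lambda$, meaning that each closed ball of $S$ is covered by $\lambda$ closed balls of $S$ of half the radius~\cite{Hei01}.

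If $E$ embeds into $\R^n$ with distortion $L$, then comparing volumes of balls gives $|E|\leq(1+2L\diam(E)/\sep(E))^n$. Hence
\begin{equation}\label{eq:lower}
c_n(S)\geq V_n(S)/3.
\end{equation}
This is the obstruction used in~\cite{CB19}.

\paragraph*{Local Lemma.} We use the following form of the Lov\'asz Local Lemma~\cite{AS16}. The countable case follows from the finite one by compactness.

\begin{prop}\label{prop:LLL}
Consider countably many independent random variables, each uniform on a compact cube, and countably many open events, each determined by finitely many of the variables. Assume that each event has probability at most $p$ and shares variables with at most $\Delta$ events, itself included. If $ep\Delta\leq1$, then some outcome avoids all the events.
\end{prop}

\section{Mapping into $\R^{2N}$}\label{sec:2N}

The space $\DN$ fails to be doubling because there is too much room along the diagonal. A doubling family uses little of this room near any one diagram, although the part it uses may vary with the diagram and with the scale. Our first result is obtained by squeezing out the unused part.

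\begin{defin}
A family $S\subset\DN$ has {\em branching at most $K$}, where $K\geq1$, if the following holds for all $D\in S$ and $r>0$. The points of height greater than $r$ of all the diagrams $E\in S$ with $d(D,E)\leq9r$ can together be covered by $K$ closed $\|\cdot\|_1$-balls of radius $r$.
\end{defin}

\begin{lem}\label{lem:branch}
A $\lambda$-doubling family $S\subset\DN$ has branching at most $N\lambda^4$.
\end{lem}

\begin{proof}
Cover the ball of radius $9r$ around $D$ by $\lambda^4$ balls of radius $r$. If $E$ lies in one of them, then each point of $E$ of height greater than $r$ is within $r$ of a point of the center. The centers have at most $N\lambda^4$ points in total.
\end{proof}

\paragraph*{Squeezing the diagonal.} Fix a family $S$ with branching at most $K$, and let $\Lambda=2K$. For $s\geq0$, let $D^s$ be the diagram obtained from $D$ by lowering all heights by $s$ and deleting the points that reach the diagonal. By~\eqref{eq:bottleneck},
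\begin{equation}\label{eq:erode}
d(D^s,E^s)\leq d(D,E)\qquad\text{and}\qquad d(D^s,D^{s'})\leq|s-s'|.
\end{equation}
For $D\in S$ and $x=(u,t)$ with $t>0$, define
\begin{align*}
\sigma_D(x)&=\inf\left\{\|x-y\|_1+d(D^{2t},E^{2t})\ :\ E\in S,\ y\in E\right\},\\
w_D(x)&=\max\{0,\ 1-2\sigma_D(x)/t\},\\
h_D(x)&=\int_{-\infty}^u w_D(v,t)\,{\rm d}v,
\end{align*}
and let $h_D=0$ on the diagonal. Thus $h_D$ is a new abscissa, which only counts the places used by diagrams of $S$ near $D$. At height $t$, it depends only on the points of $D$ of height greater than $2t$. This will let us recover $D$ from the top down.

\begin{lem}\label{lem:h}
Let $D,D'\in S$, and let $x=(u,t)$ and $y$ be points of the closed half-plane. Then:
\begin{enumerate}
\item[(a)] $|h_D(x)-h_{D'}(x)|\leq4\Lambda\,d(D^{2t},D'^{\,2t})$;
\item[(b)] $|h_D(x)-h_D(y)|\leq24\Lambda\,\delta(x,y)$;
\item[(c)] if $x\in D$ and $y$ has the same height as $x$, then $|h_D(x)-h_D(y)|\geq\delta(x,y)/8$.
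\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $w_D(v,t)>0$. Then there are $E\in S$ and $z\in E$ with $\|(v,t)-z\|_1<t/2$ and $d(D^{2t},E^{2t})<t/2$. So $z$ has height greater than $t/2$, and $d(D,E)\leq9t/2$ by~\eqref{eq:erode}. The branching condition with $r=t/2$ puts $v$ within $t$ of one of $K$ numbers that depend only on $D$ and $t$. Hence
\begin{equation}\label{eq:support}
\{v:w_D(v,t)>0\}\text{ has measure at most }\Lambda t,\qquad\text{and}\qquad0\leq h_D(u,t)\leq\Lambda t.
\end{equation}

(a) At height $t>0$, the functions $\sigma_D$ and $\sigma_{D'}$ differ by at most $d(D^{2t},D'^{\,2t})$. So $w_D$ and $w_{D'}$ differ by at most $2/t$ times this number, and they agree outside a set of measure $2\Lambda t$.

(b) By~\eqref{eq:erode}, $\sigma_D$ is $5$-Lipschitz in $t$, so $t\,w_D(v,t)$ is $11$-Lipschitz in $t$. For $0<t'\leq t$, this gives $|w_D(v,t)-w_D(v,t')|\leq12(t-t')/t$. Integrating over a set of measure at most $2\Lambda t$ shows that $h_D$ is $24\Lambda$-Lipschitz in $t$. The case $t'=0$ is covered by~\eqref{eq:support}. Since $h_D$ is $1$-Lipschitz in $u$, we get $|h_D(x)-h_D(y)|\leq24\Lambda\|x-y\|_1$. By~\eqref{eq:support}, the same difference is at most $\Lambda$ times the larger of the two heights.

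(c) Taking $E=D$ gives $\sigma_D(v,t)\leq|v-u|$, so $w_D(v,t)\geq1/2$ for $|v-u|\leq t/4$. As $w_D\geq0$, it follows that $|h_D(u,t)-h_D(u',t)|\geq\frac12\min\{|u-u'|,t/4\}$.
\end{proof}

Let $Q_N=(\R^2)^N/\mathfrak S_N$ be the space of unordered $N$-tuples in the plane, with the quotient of the supremum norm. For $D\in S$, completed to a list of $N$ points $x_i=(u_i,t_i)$, let
\[
\Psi(D)=\big[(h_D(x_1),t_1),\dots,(h_D(x_N),t_N)\big]\in Q_N.
\]
All diagonal points go to the origin, so $\Psi$ is well defined.

\begin{prop}\label{prop:Psi}
The map $\Psi:S\to Q_N$ has distortion at most $(500K)^{N+1}$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:h}(a,b), \eqref{eq:bottleneck} and~\eqref{eq:erode}, $\Psi$ is $28\Lambda$-Lipschitz.

Conversely, assume that $\Psi(D)$ and $\Psi(D')$ are within $\epsilon$. Number the points $x_i=(u_i,t_i)$ of $D$ and $y_i=(u'_i,t'_i)$ of $D'$ so that $t_1\geq\dots\geq t_N$ and
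\[
|t_i-t'_i|\leq\epsilon,\qquad|h_D(x_i)-h_{D'}(y_i)|\leq\epsilon.
\]
Let $e_0=\epsilon$ and $e_i=\max\{e_{i-1},\delta(x_i,y_i)\}$. We claim that $e_i\leq233\Lambda\,e_{i-1}$.

If $t_i\leq\epsilon$, then $\delta(x_i,y_i)\leq2\epsilon$ and the claim holds. Assume that $t_i>\epsilon$. For every $j\geq i$, both $x_j$ and $y_j$ have height at most $2t_i$. So only the pairs with $j<i$ can survive a lowering by $2t_i$, and
\[
d(D^{2t_i},D'^{\,2t_i})\leq e_{i-1}.
\]
Let $z=(u'_i,t_i)$. By Lemma~\ref{lem:h}(a,b),
\begin{align*}
|h_D(x_i)-h_D(z)|&\leq|h_D(x_i)-h_{D'}(y_i)|+|h_{D'}(y_i)-h_{D'}(z)|+|h_{D'}(z)-h_D(z)|\\
&\leq\epsilon+24\Lambda\epsilon+4\Lambda e_{i-1}\leq29\Lambda\,e_{i-1}.
\end{align*}
Lemma~\ref{lem:h}(c) now gives $\delta(x_i,y_i)\leq\delta(x_i,z)+\epsilon\leq233\Lambda\,e_{i-1}$, as claimed. Therefore $d(D,D')\leq e_N\leq(233\Lambda)^N\epsilon$.
\end{proof}

The diagonal has now disappeared, and it remains to put coordinates on $Q_N$. The coefficients of the complex polynomial with the given roots are not bi-Lipschitz coordinates. However, such coordinates exist by the following result.

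\begin{thm}[{Lange~\cite[Corollary C]{Lan19}}]\label{th:lange}
Let $G\subset{\rm O}(n)$ be a finite group generated by rotations, that is, by elements whose fixed subspace has codimension two. Then $\R^n/G$, with the quotient metric, is bi-Lipschitz homeomorphic to $\R^n$.
\end{thm}

\begin{thm}\label{th:main}
Let $1\leq p\leq\infty$ and $S\subset(\DN,d_p)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $S$ has a bi-Lipschitz embedding into some $\R^n$;
\item[(ii)] $\dimA S<\infty$;
\item[(iii)] $S$ has branching at most $K$ for some $K$;
\item[(iv)] $S$ has a bi-Lipschitz embedding into $\R^{2N}$.
\end{enumerate}
If $S$ is $\lambda$-doubling for the bottleneck distance, then $c_{2N}(S)\leq C_N\lambda^{4N+4}$, where $C_N$ depends only on $N$.
\end{thm}

\begin{proof}
We may assume that $p=\infty$. The implication (iv)$\Rightarrow$(i) is trivial, (i)$\Rightarrow$(ii) is~\eqref{eq:lower}, and (ii)$\Rightarrow$(iii) is Lemma~\ref{lem:branch}. A transposition acts on $(\R^2)^N$ with a fixed subspace of codimension two. So $Q_N$ is bi-Lipschitz homeomorphic to $\R^{2N}$ by Theorem~\ref{th:lange}. Composing with $\Psi$ proves (iii)$\Rightarrow$(iv), and taking $K=N\lambda^4$ gives the bound.
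\end{proof}

In particular, the Assouad dimension of a family in $\DN$ is either at most $2N$ or infinite. The theorem also shows that the Lang--Plaut problem has a positive answer for sparse vectors.

\begin{cor}
A doubling subset of $\ell_2$ whose elements have at most $N$ nonzero coordinates each has a bi-Lipschitz embedding into $\R^{2N}$.
\end{cor}

\begin{proof}
It is enough to embed the finite subsets with uniformly bounded distortion. Given one, let $R$ bound all its coordinates, and send $(x_i)_{i\geq1}$ to the diagram with points $(2Ri\,{\rm sign}(x_i),|x_i|)$ for $x_i\neq0$. The bottleneck distance between two such diagrams lies between $\frac12\|x-x'\|_\infty$ and $\|x-x'\|_\infty$. So this map has distortion at most $2\sqrt{2N}$, the doubling constant of its image is uniformly bounded, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Mapping with the distortion allowed by volume}\label{sec:volume}

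The bound of Theorem~\ref{th:main} grows quickly with $N$. Our second result shows that, with a constant factor more coordinates, the lower bound~\eqref{eq:lower} is attained up to a polynomial factor. The proof does not use barcodes, so we give it in a general setting.

\paragraph*{Persistent objects.} Fix an essentially small category $\mathcal C$ and an integer $q\geq1$. A {\em persistent object} is a functor $M:(\R^q,\leq)\to\mathcal C$. We write $t+\epsilon$ for $t+(\epsilon,\dots,\epsilon)$. An {\em $\epsilon$-interleaving} of $M$ and $M'$ is a pair of natural transformations $\phi_t:M(t)\to M'(t+\epsilon)$ and $\psi_t:M'(t)\to M(t+\epsilon)$ whose two composites are the structure maps from $t$ to $t+2\epsilon$. The {\em interleaving distance} $d$ is the infimum of such $\epsilon$~\cite{Les15,BSS15}.

A {\em wall} is a hyperplane $\{t_i=a\}$. It {\em lies between} $s\leq t$ if $s_i<a\leq t_i$. A finite set of walls {\em controls} $M$ if $M(s\leq t)$ is an isomorphism whenever none of them lies between $s$ and $t$. For $m\geq1$, let $\mathcal P_m$ be the set of isomorphism classes of objects controlled by at most $m$ walls. The main examples are:
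\begin{itemize}
\item $\DN$ with the bottleneck distance, where $m=2N$, by the isometry theorem~\cite{Les15};
\item merge trees~\cite{MBW13} with at most $N$ leaves, seen as persistent finite sets, where $m=2N-1$;
\item $q$-parameter modules over any field with at most $N$ generators and relations in total, where $m=qN$.
\end{itemize}
Since $d$ may be infinite, we fix a maximal subset $X\subset\mathcal P_m$ on which it is finite. Let $X_k\subset X$ consist of the objects controlled by at most $k$ walls, and let
\[
\rho_k=d(\cdot,X_k).
\]
Thus $\rho_m=0$, and $\rho_k=\infty$ if $X_k$ is empty, as it is for $k=-1$.

\paragraph*{Cells.} Let $M\in X_k\setminus X_{k-1}$, and take $k$ walls that control it. They cut $\R^q$ into half-open boxes, which form a finite grid poset. We have $M\cong\tau\circ\pi_a$, where $a\in\R^k$ lists the positions of the walls, $\pi_a$ sends a point to its box, and $\tau$ is the restriction of $M$ to any grid with one point in each box. As $k$ is minimal, each wall has two adjacent boxes on its two sides between which $\tau$ is not an isomorphism. So every controlling set contains these $k$ walls, and we call them {\em the} walls of $M$.

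Let $\Omega\subset\R^k$ be the open convex cone of positions in which parallel walls keep their strict order. The {\em cell} of $M$ is $\{\tau\circ\pi_{a'}:a'\in\Omega\}$, and we identify it with $\Omega$. The cells partition $X_k\setminus X_{k-1}$. The object $\tau\circ\pi_{a'}$ is also defined for $a'\in\partial\Omega$, and then lies in $X_{k-1}$. With $\epsilon=\|a-a'\|_\infty$, we have $\pi_a(t)\leq\pi_{a'}(t+\epsilon)$ and $\pi_{a'}(t)\leq\pi_a(t+\epsilon)$, so
\begin{equation}\label{eq:cell}
d(\tau\circ\pi_a,\tau\circ\pi_{a'})\leq\|a-a'\|_\infty.
\end{equation}
Let $g(M)=g(a)\in(0,\infty]$ be the $\ell_\infty$ distance from $a$ to $\partial\Omega$, which is half the least distance between two parallel walls. By~\eqref{eq:cell}, $g(M)\geq\rho_{k-1}(M)$.

\begin{lem}\label{lem:rigid}
\begin{enumerate}
\item[(a)] Let $M,M'\in X$ be $\epsilon$-interleaved, and let $\Gamma\subset\R^q$ be a set whose points are farther than $2\epsilon$ from the walls of both. Then $M|_\Gamma\cong M'|_\Gamma$.
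\item[(b)] Let $M\in X_k\setminus X_{k-1}$ and $M'\in X_k$ with $d(M,M')<g(M)/3$. Then $M'$ lies in the cell of $M$, and their positions satisfy $\|a-a'\|_\infty=d(M,M')$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $t\in\Gamma$, the composites $\psi_{t+\epsilon}\phi_t$ and $\phi_t\psi_{t-\epsilon}$ are isomorphisms, and hence so is $\phi_t$. The maps $M'(t\leq t+\epsilon)^{-1}\phi_t$ form the required natural isomorphism.

(b) Take an $\epsilon$-interleaving with $\epsilon<g(M)/3$, a wall $\{t_i=b\}$ of $M$, and two adjacent boxes on its two sides between which $\tau$ is not an isomorphism. All sides of the boxes are longer than $6\epsilon$. So for small $\gamma>0$ there are points $s\leq t$, differing only in the coordinates $s_i=b-\epsilon-\gamma$ and $t_i=b+\epsilon$, such that $s\pm\epsilon$ lie in the first box and $t\pm\epsilon$ in the second. The interleaving gives morphisms of arrows
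\[
M(s-\epsilon\leq t-\epsilon)\longrightarrow M'(s\leq t)\longrightarrow M(s+\epsilon\leq t+\epsilon)
\]
whose composite is invertible. A retract of an isomorphism is an isomorphism, so $M'(s\leq t)$ is not one. Letting $\gamma\to0$, we find a wall $\{t_i=b'\}$ of $M'$ with $|b-b'|\leq\epsilon$.

The $k$ walls found in this way are distinct, so they are all the walls of $M'$. Apply (a) to a grid with one point in each box of $M$, farther than $3\epsilon$ from its walls. This gives $M'\cong\tau\circ\pi_{a'}$ with $\|a-a'\|_\infty\leq\epsilon$. We conclude by letting $\epsilon$ decrease to $d(M,M')$ and using~\eqref{eq:cell}.
\end{proof}

In particular, $d$ is a metric on $X$. From now on, we fix an integer $n\geq m$ and let $\nu=100n$.

\begin{lem}\label{lem:cover}
For each $r>0$, there are families $\mathcal U_1,\dots,\mathcal U_\nu$ of subsets of $X$ of diameter at most $r$ with the following properties. Distinct members of one family are at distance at least $r/(16m)$, and every point of $X$ is covered by at least $\nu/2$ of the families.
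\end{lem}

\begin{proof}
Let $\Gamma_l=(lr/\nu+r\Z)^q$. Consider the objects whose walls are all farther than $r/(8m)$ from $\Gamma_l$, and let $\mathcal U_l$ group them by the isomorphism class of their restriction to $\Gamma_l$. Two objects in one group are $r$-interleaved, by rounding $t$ up to $\Gamma_l$. The separation follows from Lemma~\ref{lem:rigid}(a). Each wall rules out at most $\nu/(4m)+1$ indices $l$, and $\nu/4+m\leq\nu/2$.
\end{proof}

We say that a map $F$ {\em separates $x$ and $y$ by $s$} if at least $\nu/4$ coordinates of $F(x)-F(y)$ have absolute value at least $s$. We use the constants
\[
\theta=\frac c{m^3},\qquad B=\frac{25600\,m^4}\theta,\qquad\eta=\frac\theta{8m},
\]
where $c\in(0,1/100)$ is an absolute constant, chosen in the proof of Lemma~\ref{lem:immersion}.

\begin{defin}
An ordered pair $(x,y)$ of distinct points of $X$ is {\em critical} if $\eta\,d(x,y)\leq\rho_k(x)\leq3B\,d(x,y)$ for some $k$. It is {\em regular} if neither $(x,y)$ nor $(y,x)$ is critical.
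\end{defin}

We handle the two kinds of pairs with two different maps. Regular pairs essentially lie in one cell, and a single map on $X$ separates all of them. Critical pairs require the volume bound, but each point has only $m$ critical ranges of scales. This is why we will not need to raise the metric to a power, as in Assouad's theorem.

\paragraph*{Regular pairs.} We start with a quantitative immersion lemma. The space $\R^k$ carries the $\ell_\infty$ norm $\|\cdot\|$.

\begin{lem}\label{lem:immersion}
Let $1\leq k\leq m$, let $\Omega\subsetneq\R^k$ be open and convex, and let $g=\dist(\cdot,\partial\Omega)$. Let $f:\Omega\to\R^{2\nu}$ have $L$-Lipschitz coordinates, with $L\leq m$. Then there is $f':\Omega\to\R^{2\nu}$ with $(L+1)$-Lipschitz coordinates and $|f'_l-f_l|\leq g/6$ for all $l$, which separates $a$ and $b$ by $\theta\|a-b\|$ whenever $\|a-b\|\leq g(a)/B$.

There is also a linear map $\R^k\to\R^{2\nu}$ with $1$-Lipschitz coordinates which separates all $a$ and $b$ by $\theta\|a-b\|$.
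\end{lem}

\begin{proof}
For $j\in\Z$ and $s=8^j$, we treat the points $a$ of the layer $\{s\leq g\leq8s\}$ by modifying $f$ inside $\{s/4<g<16s\}$. We use the first $\nu$ coordinates for even $j$ and the last $\nu$ for odd $j$, so the modifications do not interact. After rescaling, we may assume that $s=1$. Let $\chi:\Omega\to[0,1]$ be a $4$-Lipschitz function that equals $1$ on $\{1/2\leq g\leq9\}$ and vanishes outside $\{1/4<g<16\}$.

{\em Smoothing.} Where $g(a)>1/8$, let $\tilde f_l(a)$ be the mean of $f_l$ over the ball of radius $1/(100m)$ around $a$. Then $\tilde f_l$ is $L$-Lipschitz and $|\tilde f_l-f_l|\leq1/100$. The symmetric difference of two such balls has relative volume at most $100mk\|a-b\|$. Since $\|\nabla f_l\|_1\leq m$ almost everywhere,
\begin{equation}\label{eq:smooth}
\|\nabla\tilde f_l(a)-\nabla\tilde f_l(b)\|_1\leq100m^3\|a-b\|.
\end{equation}

{\em Perturbation.} Let $\mu=\theta/(100m^3)$, so that $B=256m/\mu$. Let the $l$-th grid be the grid of cubes of side $\mu$, translated by $l\mu/\nu$ in every coordinate. For each cube $Q$ of each grid, with center $c_Q$, choose $\xi_Q$ independently and uniformly in $[-\beta,\beta]^k$, where $\beta=1/(32m^2)$. On a cube $Q$ of the $l$-th grid, let $p_l(a)$ be the number $\langle\xi_Q,a-c_Q\rangle$, truncated so that its absolute value is at most $\dist(a,\partial Q)/2$. Then $p_l$ is $\frac12$-Lipschitz and $|p_l|\leq\mu\leq1/100$. The truncation has no effect where $\dist(a,\partial Q)\geq\mu/(32m)$. Let
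\[
f'_l=f_l+\chi\,(\tilde f_l-f_l+p_l).
\]
We have $\|\nabla f'_l\|_1\leq L+\frac12+\frac4{50}\leq L+1$ almost everywhere, and $|f'_l-f_l|\leq1/50\leq g/6$ where $\chi\neq0$.

{\em Choice of the $\xi_Q$.} The common refinement of the grids consists of cubes of side $\mu/\nu$. Let $P$ be one of them that meets the layer, let $Q_l$ be the cube of the $l$-th grid that contains it, and let
\[
R_l=\nabla\tilde f_l(c_{Q_l})+\xi_{Q_l},\qquad\text{so that }\|R_l\|_1\leq2m.
\]
Fix a $\theta/(2m)$-net of the unit sphere with at most $(6m/\theta)^m$ elements. For each $P$ and each $v$ in the net, consider the event that $|\langle R_l,v\rangle|<3\theta$ for at least $\nu/4$ indices $l$. Since $v$ has a coordinate $\pm1$, each of these inequalities has probability at most $3\theta/\beta=96c/m$, and they are independent. So Proposition~\ref{prop:LLL} applies with
\[
p=2^\nu(96c/m)^{\nu/4},\qquad\Delta=\nu^{m+1}(6m^4/c)^m,
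\]
provided that $ep\Delta\leq1$. As $\nu^{m+1}\leq m^me^{2\nu}$ and $\nu\geq100m$, we have
\[
ep\Delta\leq C^\nu(c/m)^{\nu/4-5m}\leq C^\nu c^{\nu/5}
\]
for an absolute constant $C$. We fix $c$ so that this is at most $1$, and we take an outcome that avoids all the events. Then for every $P$ and every unit vector $v$, at least $3\nu/4$ indices satisfy $|\langle R_l,v\rangle|\geq2\theta$.

{\em Separation.} Let $a\in P$ lie in the layer, and let $\|a-b\|\leq g(a)/B\leq\mu/(32m)$. At most $m(\nu/(8m)+1)\leq\nu/2$ indices satisfy $\dist(a,\partial Q_l)<\mu/(16m)$. For each of the others, $b$ lies in $Q_l$, the truncation has no effect at $a$ or $b$, and $\chi=1$ on $Q_l$. By~\eqref{eq:smooth},
\[
|f'_l(b)-f'_l(a)-\langle R_l,b-a\rangle|\leq\theta\|a-b\|.
\]
Hence at least $\nu/4$ indices satisfy $|f'_l(b)-f'_l(a)|\geq\theta\|a-b\|$.

For the last statement, run the construction with $f=0$ on a half-space, and take the linear map with rows $R_1,\dots,R_\nu$ for a single $P$, followed by $\nu$ zero rows.
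\end{proof}

\begin{prop}\label{prop:regular}
There is a map $F:X\to\R^{2\nu}$ with $m$-Lipschitz coordinates which separates every regular pair $(x,y)$ by $\theta\,d(x,y)/2$.
\end{prop}

\begin{proof}
We construct $F$ on $X_k$ by induction on $k$, with $k$-Lipschitz coordinates and with the following property:
\begin{equation}\label{eq:stratum}
F\text{ separates }x\in X_k\setminus X_{k-1}\text{ and }y\in X_k\text{ by }\theta\,d(x,y)\text{ if }d(x,y)\leq g(x)/B.
\end{equation}
On the first nonempty $X_k$ we have $g\geq\rho_{k-1}=\infty$. By Lemma~\ref{lem:rigid}(b), this $X_k$ is a single cell, isometric to $\R^k$. There we use the linear map of Lemma~\ref{lem:immersion}, or the zero map if $k=0$.

For the inductive step, extend each coordinate from $X_{k-1}$ to a $(k-1)$-Lipschitz function on $X_k$, by McShane's theorem. By~\eqref{eq:cell}, we can apply Lemma~\ref{lem:immersion} to this extension on each cell. We leave the values on $X_{k-1}$ unchanged. Property~\eqref{eq:stratum} follows from Lemma~\ref{lem:rigid}(b). To check the Lipschitz bound, let $x,y\in X_k$, and read $g$ as $0$ on $X_{k-1}$. If $d(x,y)<\max\{g(x),g(y)\}/3$, then $x$ and $y$ lie in one cell and $d(x,y)$ is their $\ell_\infty$ distance, so the bound is part of Lemma~\ref{lem:immersion}. Otherwise, the modification changes each coordinate of $F(x)-F(y)$ by at most $(g(x)+g(y))/6\leq d(x,y)$. This completes the induction.

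Now let $(x,y)$ be regular, let $r=d(x,y)$, and let $k$ be minimal with $\rho_k(x)<\eta r$. Regularity gives $\rho_{k-1}(x)>3Br$. Since $\rho_k(y)\leq2r$, it also gives $\rho_k(y)<\eta r$. Choose $x',y'\in X_k$ within $\eta r$ of $x$ and $y$. Then $3r/4\leq d(x',y')\leq2r$ and $\rho_{k-1}(x')\geq2Br$, so~\eqref{eq:stratum} applies to $x'$ and $y'$. Hence $F$ separates $x$ and $y$ by $3\theta r/4-2m\eta r=\theta r/2$.
\end{proof}

\paragraph*{Critical pairs.} Let $S\subset X$ be finite, let $V=V_n(S)$, and let $T=C_0\sqrt{mV}$, where $C_0$ is a sufficiently large absolute constant.

\begin{prop}\label{prop:critical}
There is a map $G:S\to\R^{2\nu}$ with $50m$-Lipschitz coordinates which separates every critical pair $(x,y)$ of $S$ by $\eta\,d(x,y)/(2T^2)$.
\end{prop}

\begin{proof}
Let $r_j=T^{-j}$. We say that $(x,y)$ has {\em level} $j$ if $2r_j<d(x,y)\leq2Tr_j$. Only finitely many levels occur, and we only use these. Let
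\[
I_j=(\eta r_j,\,7BTr_j)\qquad\text{and}\qquad\kappa_j(x)=\max_k\ \dist(\rho_k(x),\R\setminus I_j),
\]
where $k$ runs over the indices with $X_k\neq\emptyset$. The function $\kappa_j$ is $1$-Lipschitz, and $\kappa_j(x)\geq\eta r_j$ if $(x,y)$ is critical of level $j$. Since $7B/\eta$ is an absolute constant times $m^{11}$, it is at most $T^{22}$. So each real number lies in at most $23$ of the intervals $I_j$, and each $x$ has $\kappa_j(x)\neq0$ for at most $23m$ values of $j$.

Let $\mathcal U_{j,l}$ be the families given by Lemma~\ref{lem:cover} for $r=r_j$, restricted to $S$. For each member $U$ of each family, we will choose a number $\xi_U\in[0,\eta r_j]$. Let
\[
f_{j,l}(x)=\min\Big\{\kappa_j(x),\ \max_{U\in\mathcal U_{j,l}}\big(\xi_U-d(x,U)\big)_+\Big\},
\]
where an empty maximum is $0$, and let $f_j=(f_{j,l})_{l\leq\nu}$. We define
\[
G=\Big(\sum_{j\text{ even}}f_j,\ \sum_{j\text{ odd}}f_j\Big).
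\]
Each $f_{j,l}$ is $1$-Lipschitz, takes values in $[0,\eta r_j]$, and vanishes where $\kappa_j$ does. Hence any sum of distinct maps $f_j$ has $50m$-Lipschitz coordinates.

We choose the $\xi_U$ level by level, in increasing order of $j$. Let $G_j$ be the sum of the $f_i$ with $i\leq j$ and $i\equiv j\pmod2$, and draw the numbers of level $j$ independently and uniformly. Let $(x,y)$ be critical of level $j$, and suppose that $x\in U\in\mathcal U_{j,l}$. The other members of $\mathcal U_{j,l}$ are at distance at least $r_j/(16m)\geq\eta r_j$ from $x$, so $f_{j,l}(x)=\xi_U$. On the other hand $d(y,U)>r_j$, so $f_{j,l}(y)$ does not depend on $\xi_U$. Therefore the $l$-th coordinate of $G_j(x)-G_j(y)$ has absolute value less than $3\eta r_j/T$ with probability at most $6/T$. There are at least $\nu/2$ such indices $l$, and they are independent. So the event that $G_j$ fails to separate $x$ and $y$ by $3\eta r_j/T$ has probability at most
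\[
p=2^\nu(6/T)^{\nu/4}=(96/T)^{25n}.
\]

Let $\gamma=\eta r_j/(200mT)$. Take a maximal $\gamma$-separated subset of $S$, and partition $S$ into parts that lie within $\gamma$ of its points. For each ordered pair of parts that contains a critical pair of level $j$, select one such pair. The event attached to a selected pair $(x,y)$ only involves the $\xi_U$ with $U$ within $\eta r_j$ of $x$ or $y$. If another event shares a variable with it, then the net points of both of its parts are within $5Tr_j$ of $x$. By~\eqref{eq:V}, the number of net points that close to $x$ is at most
\[
(10Tr_jV/\gamma)^n=(2000\,mVT^2/\eta)^n\leq T^{12n},
\]
because $m/\eta$ is an absolute constant times $m^5$. So we can take $\Delta=T^{24n}$, and $ep\Delta\leq1$ for large $C_0$. By Proposition~\ref{prop:LLL}, we can fix the numbers of level $j$ so that $G_j$ separates all selected pairs by $3\eta r_j/T$.

Finally, let $(x,y)$ be any critical pair of level $j$. Replacing it by the selected pair in the same parts changes each coordinate of $G_j(x)-G_j(y)$ by at most $50m\cdot4\gamma=\eta r_j/T$. The later levels of the same parity change it by at most $\eta r_j(T^{-2}+T^{-4}+\cdots)\leq\eta r_j/T$. So $G$ separates $x$ and $y$ by $\eta r_j/T\geq\eta\,d(x,y)/(2T^2)$.
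\end{proof}

\begin{thm}\label{th:volume}
There is an absolute constant $C$ with the following property. For every category $\mathcal C$ and every number of parameters, every family $S\subset\mathcal P_m$ with finite interleaving distances satisfies, for all $n\geq m$,
\[
c_{400n}(S)\ \leq\ C\,m^6\,V_n(S)\ \leq\ 3C\,m^6\,c_n(S).
\]
In particular, this holds for all $S\subset(\DN,d_\infty)$, with $m=2N$.
\end{thm}

\begin{proof}
The second inequality is~\eqref{eq:lower}. For the first, we may assume that $S$ is finite. The map $(F,G):S\to\R^{4\nu}$ has Lipschitz constant at most $50m\sqrt{4\nu}$. By Propositions~\ref{prop:regular} and~\ref{prop:critical}, it multiplies each distance by at least $\sqrt{\nu/4}\cdot\eta/(2T^2)$. So its distortion is at most $400mT^2/\eta\leq Cm^6V$.
\end{proof}

\begin{rem}\label{rem:JL}
A $\lambda$-doubling space has $V_n\leq4$ for $n\geq\log_2\lambda$. So a $\lambda$-doubling family embeds into $O(m+\log\lambda)$ dimensions with distortion $O(m^6)$, whatever its size and its spread. Some power of $m$ is necessary. Indeed, the map that sends $(a,b)\in[0,2]^N\times[0,2]^N$ to the diagram with births $20i+a_i$ and deaths $20i+10+b_i$ is an isometric embedding of an $\ell_\infty$ cube into $\DN$. This cube has $V_{2N}\leq2$, and its Euclidean distortion is $\sqrt{2N}$ in every dimension $n\geq2N$.
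\end{rem}

To obtain a target dimension that depends only on $m$, we need one more lemma.

\begin{lem}\label{lem:gap}
If $S\subset X$ is doubling, then $\dimA S\leq m$.
\end{lem}

\begin{proof}
In this proof, $C$ denotes constants that depend only on the doubling constant. Let $E\subset S$ be finite, with $\sep(E)=r$ and $\diam(E)\leq2^Jr$. For $x\in E$, let $R_k(x)$ be the largest of the numbers $r,2r,\dots,2^Jr$ that is at most $\rho_k(x)$, or $r$ if there is none. This splits $E$ into at most $(J+1)^m$ classes, on each of which the sequence $2^Jr=R_{-1}\geq R_0\geq\dots\geq R_m=r$ is constant.

We claim that a subset of a class with diameter at most $R_{k-1}$ is covered by $C(R_{k-1}/R_k)^k$ sets of diameter at most $R_k$. If $R_{k-1}\leq100R_k$, this follows from doubling. Otherwise, $\rho_{k-1}\geq R_{k-1}$ and $\rho_k<2R_k$ on the class. Split the subset into $C$ pieces of diameter at most $R_{k-1}/10$, and move each point into $X_k$ by less than $2R_k$. A moved piece has diameter at most $0.14R_{k-1}$, and $\rho_{k-1}\geq0.98R_{k-1}$ on it. By Lemma~\ref{lem:rigid}(b), it is isometric to a subset of $(\R^k,\ell_\infty)$. So the original piece is covered by $(R_{k-1}/R_k)^k$ sets of diameter at most $5R_k$, and doubling gives the claim.

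Applying the claim for $k=0,\dots,m$, and doubling once more, we get $|E|\leq C^{m+2}(J+1)^m2^{Jm}$. Hence $V_\alpha(S)<\infty$ for all $\alpha>m$.
\end{proof}

Combining this lemma with Theorem~\ref{th:volume} for $n=m+1$, and with~\eqref{eq:lower}, gives the general criterion.

\begin{thm}\label{th:general}
A family $S\subset\mathcal P_m$ with finite interleaving distances has a bi-Lipschitz embedding into a Euclidean space if and only if $\dimA S<\infty$. In that case, it has one into $\R^{400(m+1)}$.
\end{thm}

\section{Mapping into fewer dimensions}\label{sec:sharp}

The cube of Remark~\ref{rem:JL} shows that $2N$ cannot be lowered in Theorem~\ref{th:main}. One could still hope that a family of small Assouad dimension needs few coordinates. We now show that this is false. The space below, and the proof of Lemma~\ref{lem:strips}, follow~\cite{Ope26}, where all colors are at the same distance from each other. We let the colors form an arbitrary finite metric space, we thin out the scales, and we keep track of the two dimensions taken up by the base plane.

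\paragraph*{Colored strips.} Let $\mathcal Z$ be a countable set of finite metric spaces, each with diameter at most $1$, at least two points, and a base point $o$. Choose a sequence $(Z_j,W_j)_{j\geq1}$ in which every element of $\mathcal Z\times\{1,2,\dots\}$ occurs infinitely often, and positive scales with
\[
r_j\leq1/|Z_j|\qquad\text{and}\qquad r_{j+1}\leq2^{-j-2}\,r_j\sep(Z_j).
\]
At level $j$, cut the plane into open horizontal strips of height $r_j$, and also into open vertical strips of width $W_jr_j$. Color both families of strips cyclically by the points of $Z_j$. Let $Y$ be the set of pairs $(x,w)$, with $x\in(0,1)^2$ and $w=(z_j)\in\prod_jZ_j$, such that $z_j\neq o$ for only finitely many $j$, and such that for each of these $j$ the point $x$ lies in a strip of level $j$ and color $z_j$. We give $Y$ the metric
\[
\max\Big\{\|x-x'\|_\infty,\ \max_j\,r_j\,d(z_j,z'_j)\Big\}.
\]

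\begin{lem}\label{lem:dim2}
We have $\dimA Y=2$, and for $\alpha>2$ the number $V_\alpha(Y)$ is bounded in terms of $\alpha$ alone.
\end{lem}

\begin{proof}
The space $Y$ contains a square, so $\dimA Y\geq2$. Let $E\subset Y$ be finite, with separation $r$ and diameter $R$. Cover its projection to the plane by at most $(3R/r)^2$ squares of side $r/2$. Two points of $E$ over the same square differ at some level with $r_j\geq r$ and $r_j\sep(Z_j)\leq R$. By the decay of the scales, there are at most $s=2+\sqrt{2\log_2(R/r)}$ such levels. At each of them the square meets at most four strips, so $z_j$ takes at most five values. Hence $|E|\leq(3R/r)^2\,5^s$.
\end{proof}

\begin{lem}\label{lem:strips}
If $Y$ embeds into $\R^n$ with distortion $L$, then $|Z|\leq(1+4L/\sep(Z))^{n-2}$ for all $Z\in\mathcal Z$.
\end{lem}

\begin{proof}
Scale the embedding $\Phi$ so that it multiplies distances by factors in $[1,L]$. Each map $\Phi_w=\Phi(\cdot,w)$ is Lipschitz on an open subset of the plane, and hence differentiable almost everywhere. Let $\mathcal K$ be the closure of the set of all derivatives of all these maps. It is compact, and each $H\in\mathcal K$ satisfies $\|s\|_\infty\leq|Hs|\leq L\|s\|_\infty$. Choose $A\in\mathcal K$ that maximizes $|Ae_1|$ and, subject to this, $|Ae_2|$.

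Fix $Z\in\mathcal Z$ and $\epsilon>0$. On the compact subset of $\mathcal K$ where $|He_2|^2\geq|Ae_2|^2+\epsilon$, the difference $|Ae_1|^2-|He_1|^2$ has a positive lower bound. So there is $\kappa\geq0$ such that all $H\in\mathcal K$ satisfy
\begin{equation}\label{eq:convex}
|He_1|^2\leq|Ae_1|^2,\qquad|He_2|^2+\kappa|He_1|^2\leq|Ae_2|^2+\kappa|Ae_1|^2+\epsilon.
\end{equation}
Fix a positive integer $W\geq4\kappa L^2/\epsilon$.

{\em Blow-up.} Choose $(x_i,w_i)$ with ${\rm D}\Phi_{w_i}(x_i)\to A$. For each $i$, choose a level $j$ of type $(Z,W)$ at which $w_i$ has the entry $o$. Let $r=r_j$, and let $y_i$ be a corner of a period rectangle of level $j$ that contains $x_i$. If the levels are deep enough, the maps
\[
x\mapsto\big(\Phi_{w_i}(y_i+rx)-\Phi_{w_i}(y_i)\big)/r
\]
converge to $A$ locally uniformly on $\R^2$. Let $U_z$ be the union of the strips of color $z$ in the rescaled pattern, whose strips have height $1$ or width $W$. In the first term above, replace the $j$-th entry of $w_i$ by $z$. By the Arzel\`a--Ascoli theorem, along a subsequence the resulting maps converge on $U_z$, for all $z\in Z$, to Lipschitz maps $A+u_z$ with $|u_z|\leq L$ and
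\begin{equation}\label{eq:apart}
|A(x-x')+u_z(x)-u_{z'}(x')|\geq d(z,z')\qquad\text{for }x\in U_z,\ x'\in U_{z'}.
\end{equation}
The derivatives converge weakly, and~\eqref{eq:convex} defines a closed convex set. So~\eqref{eq:convex} holds for $H=A+{\rm D}u_z$ almost everywhere. Expanding the squares gives
\[
|\partial_1u_z|^2\leq-2\langle Ae_1,\partial_1u_z\rangle,\qquad
|\partial_2u_z|^2\leq\epsilon-2\langle Ae_2,\partial_2u_z\rangle-2\kappa\langle Ae_1,\partial_1u_z\rangle.
\]

{\em Averaging.} Along a segment of length $\ell$ in $U_z$, the mean derivative of $u_z$ has norm at most $2L/\ell$. Consider a rectangle made of $J\times J$ periods. By the first inequality, the mean of $|\partial_1u_z|^2$ over its horizontal strips of color $z$ tends to $0$ as $J\to\infty$. By the second, the mean of $|\partial_2u_z|^2$ over its vertical strips of color $z$ is at most $\epsilon+o(1)+4\kappa L^2/W$, which is at most $3\epsilon$ for large $J$.

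Pick a period $P$ uniformly among those farther than $2L$ from the boundary of the rectangle. For each $z$, pick a uniform horizontal line in the horizontal strip of color $z$ through $P$, and a uniform vertical line in the vertical one. Keep the segments of these lines that lie within $2L$ of $P$. By the Cauchy--Schwarz inequality, the expected variation of $u_z$ along its horizontal segment tends to $0$ as $J\to\infty$. Along its vertical segment, which has length $|Z|+4L$, the expected variation is at most $C\sqrt\epsilon$ for large $J$, where $C$ depends only on $|Z|$ and $L$. So if $\epsilon$ was chosen small enough and $J$ is large, there is a choice for which all $2|Z|$ variations are at most $\sep(Z)/4$.

{\em Crossings.} Let $v_z$ be the value of $u_z$ at the crossing of its two segments. For $z\neq z'$, let $x$ be the crossing of the horizontal segment of $z$ with the vertical segment of $z'$. Applying~\eqref{eq:apart} at the points $x+s_1e_1$ and $x-s_2e_2$ gives
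\[
|As+v_z-v_{z'}|\geq\sep(Z)/2\qquad\text{whenever }\|s\|_\infty\leq2L.
\]
Choose $s$ so that $-As$ is the orthogonal projection of $v_z-v_{z'}$ onto the plane ${\rm im}(A)$. This is allowed, since $\|s\|_\infty\leq|As|\leq2L$. It follows that the projections of the $v_z$ onto ${\rm im}(A)^\perp\cong\R^{n-2}$ are $\sep(Z)/2$-separated. They lie in a ball of radius $L$, and comparing volumes ends the proof.
\end{proof}

\begin{thm}\label{th:sharp}
\begin{enumerate}
\item[(a)] For every $N$, there is a bounded family $S\subset\DN$ with $\dimA S=2$ that has no bi-Lipschitz embedding into $\R^{2N-1}$. Its doubling constant for the bottleneck distance is bounded independently of $N$.
\item[(b)] There is a family of finite diagrams in a bounded window which, for every $d_p$, has Assouad dimension $2$ and no bi-Lipschitz embedding into any $\R^n$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For $N=1$, take the square of Remark~\ref{rem:JL}. For $N\geq2$, let $\mathcal Z$ consist of the grids $\{0,1/\ell,\dots,1\}^{2N-2}$ for $\ell\geq1$, with the $\ell_\infty$ metric and $o=0$. Since $\sum_{i>j}r_i\leq r_j\sep(Z_j)/4$, the map $(x,w)\mapsto(x,\sum_jr_jz_j)$ embeds $Y$ into the cube $[0,2]^{2N}$ with distortion at most $2$. Let $S$ be its image in $\DN$ under the isometry of Remark~\ref{rem:JL}. Lemma~\ref{lem:dim2} gives the dimension and the doubling constant. If $S$ embeds into $\R^n$, then Lemma~\ref{lem:strips} gives a number $L$ with $(\ell+1)^{2N-2}\leq(1+4L\ell)^{n-2}$ for all $\ell$. Hence $n\geq2N$.

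(b) Let $\mathcal Z$ consist of the sets $\{0,\dots,\ell\}$, with all distances equal to $1$ and $o=0$. By Lemma~\ref{lem:strips}, $Y$ embeds into no $\R^n$. Send $(x,w)$ to the diagram that has one point with birth $x_1$ and death $10+x_2$, and one point with abscissa $z_j/|Z_j|$ and height $r_j$ for each $j$ with $z_j\neq0$. Consider two elements of $Y$ at distance $r$. The two high points force $d_\infty\geq\|x-x'\|_\infty$. If $w\neq w'$, let $j$ be the first level at which they differ. One of the diagrams then has a point of height $r_j$ with no point of the other within $r_j/2$. So $d_\infty\geq r/2$. Matching the high points and the levels before $j$ gives $d_1\leq5r$. As $d_\infty\leq d_p\leq d_1$, the map is bi-Lipschitz for every $p$, and Lemma~\ref{lem:dim2} gives the dimension.
\end{proof}

\section{Conclusion}

We have shown that the volume obstruction found by Carri\`ere and Bauer is the only obstruction to bi-Lipschitz vectorization, as long as the descriptors have bounded complexity. For persistence diagrams, $2N$ coordinates are enough whenever any finite number is, and they may all be needed even for a two-dimensional family. For diagrams, merge trees and multiparameter modules alike, volume also determines the achievable distortion, up to a constant factor in the dimension and a polynomial factor in the complexity.

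Our maps depend on the family $S$, as they must by~\cite{CB19}, and we have not studied the cost of computing them. Two quantitative questions remain. The first is the best exponent of $m$ in Theorem~\ref{th:volume}, which lies between $1/2$ and $6$. The second is whether, for a fixed doubling constant, a distortion polynomial in $N$ is possible with exactly $2N$ coordinates.

\end{document}
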